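# Stragglers Are Barely Worse than Crashes: Wall-Clock Time of Decentralized Learning with Backup Workers on Any Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In consensus-based training with backup workers, each of $N$ workers starts its next iteration without waiting for its $b$ slowest neighbors. Delays still travel through the network, and it has been unclear how the training time depends on the graph and on $b$. We reduce this question, on every graph, to a static one. Let $p_c$ be the probability with which workers must crash, independently and permanently, to halt half of the network. For independent computation times with tail at most $x^{-\alpha}$, $\alpha>1$, we prove that the time per iteration is $O((\log N/p_c)^{1/\alpha})$, however long training lasts. The logarithm cannot be removed. For independent workers with only a bounded mean, the worst-case time per iteration is $1/p_c$ on every network, up to logarithmic factors in $N$ and the number of iterations. For arbitrarily dependent times we find the exact worst case. As consequences, one backup per worker reduces the time per iteration on the hypercube from $N^{1/\alpha}$ to $2^{(2/\alpha)\sqrt{\log_2N}}$, up to logarithms. On random regular graphs of constant degree with i.i.d. data, it gives a linear speedup in wall-clock time.

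## 1 Introduction

Large models are trained on many workers, and consensus-based stochastic gradient descent (SGD) does this without a central server [3]. Each worker takes a gradient step and averages the result with its neighbors in a communication graph. The number of iterations then falls linearly with the number of workers. The wall-clock time need not, because a worker that waits for a *straggler* makes its own neighbors wait in turn.

**Backup Workers.** Luo et al. [2] and Xiong, Yan, Singh and Li [1] let worker $j$ proceed once all but $b_j$ of its neighbors have reported. The authors of [1] ask whether this substantially shortens training or whether stragglers continue to hold back the entire network. They show that backup workers do not increase the expected length of an iteration, and they measure the gain on six and ten workers. This leaves open how large the gain is, how it scales, and how many backups a given graph needs.

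These questions cannot be answered one iteration at a time. A skipped worker falls behind and uses up its neighbors' backups until it has caught up. Meanwhile, shorter delays that would have been absorbed can spread. Under heavy tails this happens on all time scales at once.

**Main Contribution.** We make three contributions.

First, we show that on every network the accumulated effect of independent stragglers is dominated by a single round of random crashes (Theorem 1). Crashes spread by *bootstrap percolation*, so its critical probability $p_c$ bounds the time per iteration. We give lower bounds showing in what sense this is sharp (Theorem 2).

Second, we determine the exact worst-case slowdown for arbitrary computation times. It is the largest ratio between the size of a crash cascade and the size of its seed (Theorem 3).

Third, we bound the cost in iterations on expanders, for every pattern of stragglers and for both small and large fractions of backups (Theorem 4). This gives guarantees on the total training time.

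**Related Work.** With a parameter server, an iteration with backup workers lasts for an order statistic of the computation times. The resulting trade-off is studied in [4, 5, 6], and its near-optimality in [7]. Optimal time complexities for decentralized asynchronous methods are given in [8], using aggregation over spanning trees rather than a local waiting rule.

When every worker waits for all of its neighbors, completion times obey a max-plus recursion. This case has been studied for synchronizers [9, 10], for fork-join networks [11], including heavy tails [12], and for decentralized learning [13]. There a completion time is the weight of a longest path. With backup workers the recursion mixes minima and maxima, and this representation is lost. We know of no published result that quantifies their gain on general graphs.

Bootstrap percolation was introduced in [14], and our examples use results on it from [15, 16, 17]. Several proof ideas also have precedents. Sorting weights by size and giving each size its own block length is standard for greedy lattice animals [19]. Our robust closures resemble the chain construction for matroids in [21]. Lemma 1 is a version of Talagrand's one-sided inequality on the discrete cube [20]. The proof of Theorem 4 uses absolute probability sequences as in [22], and Lemma 3 is the edge count used in [18].

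**Notation.** We write $[K]=\{1,\dots,K\}$. A *$p$-random* set contains each element independently with probability $p$, and $R_p$ denotes a $p$-random set of workers. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. Logarithms are natural unless indicated. The letters $c,C$ denote positive constants, and $\tilde\Theta$ hides powers of $\log N$.

## 2 Background and Problem Formulation

### 2.1 Consensus-based Optimization with Backup Workers

A *network* is a graph on a set $\mathcal V$ of $N\ge2$ workers, together with integers $0\le b_j\le|\mathcal N_j|$. Here $\mathcal N_j$ is the set of neighbors of $j$, excluding $j$. The workers minimize $F=\frac1N\sum_jF_j$ from a common starting point $\mathbf w(0)$.

In iteration $k$, worker $j$ spends time $t_j(k)\ge0$ computing a stochastic gradient $\mathbf g_j(k)$ of $F_j$ at $\mathbf w_j(k-1)$. Let $T_j(k)$ be the time at which it completes the iteration, with $T_j(0)=0$. Its update is ready at time $\tilde T_j(k)=T_j(k-1)+t_j(k)$. Then $T_j(k)$ is the first time at which its own $k$-th update and those of all but at most $b_j$ neighbors are ready. At that time it sets

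$$\mathbf w_j(k)=\frac1{|\mathcal S_j(k)|}\sum_{i\in\mathcal S_j(k)}\big(\mathbf w_i(k-1)-\eta\,\mathbf g_i(k)\big).\tag{1}$$

The set $\mathcal S_j(k)$ consists of $j$ and the $|\mathcal N_j|-b_j$ neighbors with the smallest $\tilde T_i(k)$, with ties broken by index.

As in [2], the weights are equal and there is no global barrier, whereas [1] uses Metropolis weights and a common end time for each iteration. As in [1], communication time is neglected.

### 2.2 Crashes and Cascades

If the workers in $X$ stop, so does every worker with more than $b_j$ neighbors in $X$. Define

$$\mathsf B(X)=X\cup\{j:|\mathcal N_j\cap X|>b_j\}.$$

Call $X$ *closed* if $\mathsf B(X)=X$. The *cascade* $\langle X\rangle=\mathsf B^N(X)$ is the smallest closed set containing $X$.

The function $\theta(p)=\mathbb P(|\langle R_p\rangle|>N/2)$ increases continuously and strictly from $0$ to $1$. We define the *crash threshold* $p_c$ and the *cascade ratio* $\kappa$ by

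$$\theta(p_c)=\tfrac12,\qquad\kappa=\max_{X\ne\emptyset}\frac{|\langle X\rangle|}{|X|}.$$

Let $\mathcal U(k,t)=\{j:T_j(k)>t\}$ be the set of workers that have not completed iteration $k$ at time $t$. The waiting rule says exactly that

$$\mathcal U(k,t)=\mathsf B\big(\{i:\tilde T_i(k)>t\}\big),\quad\text{and hence}\quad\mathcal U(k,t)\supseteq\mathsf B\big(\mathcal U(k-1,t)\big).\tag{2}$$

We measure the *time per iteration* through the median time at which half of the workers have finished:

$$\chi(K)=\frac1K\inf\Big\{t:\ \mathbb P\big(|\mathcal U(K,t)|\le N/2\big)\ge\tfrac12\Big\}.$$

## 3 Convergence Analysis

This section states the main results. Complete proofs are in Appendix A.

### 3.1 Assumptions

Each result uses only the assumptions that it names.

**Assumption 1 (Independent Tasks with Power-Law Tails).** All $t_j(k)$ are independent. For some $\alpha>1$ and $\mu>0$, they satisfy $\mathbb P(t_j(k)>x)\le(\mu/x)^\alpha$ for all $x>0$.

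**Assumption 2 (Independent Workers with Bounded Means).** The $N$ sequences $(t_j(k))_{k\ge1}$ are independent of one another, and $\mathbb E\,t_j(k)\le\mu$.

**Assumption 3 (Smooth Losses and Bounded Variance).** Each $\nabla F_j$ is $L$-Lipschitz, $\Delta=F(\mathbf w(0))-\inf F$ is finite, and $\frac1N\sum_j\|\nabla F_j-\nabla F\|^2\le\zeta^2$ everywhere. Given all computation times and all gradients of earlier iterations, the $\mathbf g_j(k)$ are independent and unbiased, with variance at most $\sigma^2$.

Assumption 2 allows arbitrary dependence over time, such as long slow periods of one machine. By *Pareto times* we mean i.i.d. times with $\mathbb P(t_j(k)>x)=x^{-\alpha}$ for $x\ge1$, where $\alpha>1$. I.i.d. data correspond to $\zeta=0$.

### 3.2 Main Results

#### 3.2.1 Wall-Clock Time with Independent Workers

**Theorem 1.** *Take any network, $K\ge1$, $p\in(0,1)$ and $\delta\in(0,1/2]$. Let*

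$$t^*=C_\alpha\,\mu K\Big(\frac{\log(N/\delta)}p\Big)^{1/\alpha}\quad\text{under Assumption 1},$$

$$t^*=C\,\mu K\,\frac{\log(N/\delta)\log^3(2K)}p\quad\text{under Assumption 2},$$

*where $C_\alpha$ depends only on $\alpha$ and $C$ is absolute. The computation times can be coupled with a $p$-random set $R_p$ so that*

$$\mathbb P\big(\mathcal U(K,t^*)\subseteq\langle R_p\rangle\big)\ge1-\delta.$$

In words, every worker that would survive the crashes $R_p$ has finished $K$ iterations by time $t^*$.

*Proof Sketch.* Workers outside a closed set can proceed without those inside it. We cut the iterations into nested blocks and assign longer tasks to longer blocks. In each block we discard a closed set that contains nearly all owners of long tasks, but not the remaining worker that finishes the block last.

Discarding workers uses up backups needed in the shorter blocks. We therefore use a hierarchy of stronger closures, which leave every remaining worker some chance of surviving at the next scale. That chance implies that only logarithmically many long tasks per block must be waited for. The closures are deterministic, so one random set per scale dominates them, regardless of the number of blocks. See Appendix A.1. $\square$

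**Remark 1.** The proof uses only (2) and the facts that $\mathsf B$ is monotone and $X\subseteq\mathsf B(X)$. It therefore covers directed graphs and any monotone quorum rule. Completion times decrease when backups are added, so it also covers every dynamic rule that keeps at least $b_j$ backups at worker $j$.

**Theorem 2.** *The time per iteration satisfies the following bounds.*

*(i) On every network and for every $K\ge2N$, the supremum of $\chi(K)$ over times satisfying Assumption 2 obeys*

$$\frac{\mu}{4p_c}\le\sup\chi(K)\le\frac{C\mu\log N\log^3K}{p_c}.$$

*The lower bound already holds for i.i.d. times.*

*(ii) Under Assumption 1, on every network and for every $K$,*

$$\chi(K)\le C_\alpha\,\mu\,(\log N/p_c)^{1/\alpha}.$$

*(iii) If $\ell\ge1$ and $\mathbb P(\mathsf B^\ell(R_p)=\mathcal V)\ge3/4$, then Pareto times give $\chi(K)\ge p^{-1/\alpha}/(4\ell)$ for all $K\ge\ell$.*

*(iv) There are arbitrarily large networks on which Pareto times give $\liminf_{K\to\infty}\chi(K)\ge c\,(\log N/p_c)^{1/\alpha}$.*

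**Remark 2.** With Pareto times, a parameter server that drops the slowest fraction $q\ge1/N$ of its workers needs time of order $q^{-1/\alpha}$ per iteration. By (ii), every decentralized network is, up to a constant, at least as fast as a server with $q=p_c/\log N$. By (iii), this is tight up to logarithms whenever cascades of density $O(p_c)$ cover the network in polylogarithmically many steps.

#### 3.2.2 Wall-Clock Time with Dependent Workers

Without independence, the worst set of crashes takes the place of a random one.

**Theorem 3.** *For every network and every realization of the computation times,*

$$\sum_jT_j(K)\le\kappa\sum_j\sum_{k\le K}t_j(k).$$

*For $K\ge N$, the constant $\kappa$ is the best possible on every network.*

*Proof Sketch.* At every moment, all unfinished workers lie in the cascade of those that are computing. We integrate this over time. See Appendix A.3. $\square$

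#### 3.2.3 Convergence in Iterations

Now let the graph be $d$-regular with adjacency matrix $\mathbf A$, and put $\lambda=\|\mathbf A-d\mathbf J\|$. Let $b_j=b$ for all $j$, and define

$$\nu=\frac b{d+1-b},\qquad\Gamma=1+4\nu,\qquad\mathcal E_K=\frac1{NK}\sum_{k=0}^{K-1}\sum_j\mathbb E\|\nabla F(\mathbf w_j(k))\|^2.$$

**Theorem 4.** *Suppose that Assumption 3 holds and*

$$\min\big\{1+\lambda+\sqrt{bd},\ 6d^{2/3}\lambda^{1/3}\big\}\le\frac{d+1-b}2.\tag{3}$$

*For any computation times and any $0<\eta\le1/(4\Gamma L)$,*

$$\mathcal E_K\le C\Big(\frac\Delta{\eta K}+\frac{\Gamma L\eta\sigma^2}N+\Gamma^2L^2\eta^2(\sigma^2+\zeta^2)+\nu\zeta^2\Big).$$

*Proof Sketch.* All workers rank their neighbors by the same arrival order. On an expander, most of them therefore hear approximately those neighbors that are among the fastest in the whole network. This makes every iteration contract disagreement, even when most links are unused. See Appendix A.4. $\square$

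**Remark 3.** The last term vanishes for i.i.d. data. For other data it does not decay with $K$. This reflects the fact that, under arbitrary times, some workers may never be heard.

## 4 Backup Worker Selection

### 4.1 Time per Iteration on Standard Topologies

Theorem 2 converts known percolation thresholds into running times.

**Corollary 1.** *For Pareto times and $K\ge N$, the following hold as $N\to\infty$.*

| Graph | Backups per worker | $\chi(K)$ |
|---|---|---|
| Connected, of polylogarithmic diameter | $0$ | $\tilde\Theta(N^{1/\alpha})$ |
| Hypercube | $1$ | $\tilde\Theta\big(2^{(2/\alpha)\sqrt{\log_2N}}\big)$ |
| Erdős–Rényi, mean degree $d=N^\xi$, $0<\xi<\frac b{b+1}$ | fixed $b\ge1$ | $\tilde\Theta\big(d^{(1+1/b)/\alpha}\big)$ |

*The last row holds with high probability over the graph.*

The order statistic within one neighborhood would predict a polylogarithmic time on the hypercube and $d^{1/\alpha}$ on the random graph. Both predictions are too small, because they miss the cascades.

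### 4.2 Total Training Time on Expanders

Here $L,\sigma,\zeta$ and $\Delta$ are treated as constants.

**Corollary 2.** *Let Assumption 3 hold, and let the computation times have any joint law with means at most $\mu$. Let $0<\epsilon\le N^{-2}$. In each case below, there are $\eta$ and $K$ for which $\mathcal E_K\le\epsilon+C\nu\zeta^2$ and the training time $\bar T=\frac1N\sum_j\mathbb E\,T_j(K)$ is as stated.*

*(i) Fix $d\ge40$ and $b=1$. With high probability over a uniformly random $d$-regular graph,*

$$\bar T=O_d\Big(\frac\mu{N\epsilon^2}\Big).$$

*(ii) On any $d$-regular graph with $b+1\ge2\lambda$ and $d+1-b\ge12d^{2/3}\lambda^{1/3}$, writing $\beta=b/(d+1)$,*

$$\bar T=O\Big(\frac1{\beta(1-\beta)}\cdot\frac\mu{N\epsilon^2}\Big).$$

**Remark 4.** With i.i.d. data, part (i) is a linear speedup in wall-clock time from a single backup per worker. Without that backup, an iteration on the same graph takes $\tilde\Theta(N^{1/\alpha})$ under Pareto times. Part (ii) separates the two effects weighed in [1]. The bound on time per iteration scales as $1/\beta$, and the bound on iterations as $1/(1-\beta)$. Their product is smallest when half of the neighbors are backups.

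## 5 Conclusions

The protection that backup workers give against stragglers is governed by the protection they give against crashes. Random crashes govern independent workers, and worst-case crashes govern dependent ones. Two gaps remain. We do not know whether the dependence on $\log K$ under Assumption 2 is necessary. Also, for a fixed Pareto law, our upper and lower bounds match on a given network only when its cascades spread quickly.

## References

[1] G. Xiong, G. Yan, R. Singh, J. Li. Straggler-resilient distributed machine learning with dynamic backup workers. arXiv:2102.06280, 2021.

[2] Q. Luo, J. Lin, Y. Zhuo, X. Qian. Hop: Heterogeneity-aware decentralized training. *ASPLOS*, 2019.

[3] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

[4] J. Chen et al. Revisiting distributed synchronous SGD. arXiv:1604.00981, 2016.

[5] S. Dutta et al. Slow and stale gradients can win the race. *AISTATS*, 2018.

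[6] C. Xu, G. Neglia, N. Sebastianelli. Dynamic backup workers for parallel machine learning. arXiv:2004.14696, 2020.

[7] G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802, 2026.

[8] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.

[9] S. Rajsbaum, M. Sidi. On the performance of synchronized programs in distributed networks with random processing times and transmission delays. *IEEE Trans. Parallel Distrib. Syst.*, 1994.

[10] J. Lipman, Q. Stout. Analysis of delays caused by local synchronization. *SIAM J. Comput.*, 2010.

[11] Y. Zeng, A. Chaintreau, D. Towsley, C. Xia. Throughput scalability analysis of fork-join queueing networks. *Oper. Res.*, 2018.

[12] Y. Zeng, J. Tan, C. Xia. Fork and join queueing networks with heavy tails: Scaling dimension and throughput limit. *J. ACM*, 2021.

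[13] G. Neglia, C. Xu, D. Towsley, G. Calbi. Decentralized gradient methods: Does topology matter? *AISTATS*, 2020.

[14] J. Chalupa, P. Leath, G. Reich. Bootstrap percolation on a Bethe lattice. *J. Phys. C*, 1979.

[15] J. Balogh, B. Bollobás. Bootstrap percolation on the hypercube. *Probab. Theory Related Fields*, 2006.

[16] M. Przykucki. Maximal percolation time in hypercubes under 2-bootstrap percolation. *Electron. J. Combin.*, 2012.

[17] S. Janson, T. Łuczak, T. Turova, T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.*, 2012.

[18] A. Coja-Oghlan, U. Feige, M. Krivelevich, D. Reichman. Contagious sets in expanders. *SODA*, 2015.

[19] J. Martin. Linear growth for greedy lattice animals. *Stochastic Process. Appl.*, 2002.

[20] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[21] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. *SODA*, 2016.

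[22] A. Nedić, J. Liu. On convergence rate of weighted-averaging dynamics for consensus problems. *IEEE Trans. Automat. Control*, 2017.

[23] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[24] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.

## A Proofs of Main Results

Lemmas 1–3 are stated and proved in Appendix A.6.

### A.1 Proof of Theorem 1

Steps 1–4 are common to both assumptions. They use a number of scales $S\ge0$ and parameters $q_s,\varepsilon_s\in(0,1)$, which are chosen in Steps 5 and 6.

**Step 1: Robust closures.** Let $Q_1,\dots,Q_S$ be sets of workers, with $Q_s$ being $q_s$-random. They are independent of each other and of the computation times.

Call closed sets *$0$-closed*, and put $\mathsf C_0(X)=\langle X\rangle$. For $s\ge1$, call $X$ *$s$-closed* if

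$$\mathbb P\big(j\notin\mathsf C_{s-1}(X\cup Q_s)\big)\ge\varepsilon_s\quad\text{for every }j\notin X.\tag{4}$$

The set $\mathcal V$ is $s$-closed. Since $\mathsf C_{s-1}$ is monotone, intersections of $s$-closed sets are $s$-closed. Hence every $X$ has a smallest $s$-closed superset $\mathsf C_s(X)$. The map $\mathsf C_s$ is deterministic, monotone and idempotent. An $s$-closed set is also $(s-1)$-closed, because (4) forces $j\notin\mathsf C_{s-1}(X)$.

We claim that, for every fixed $X$,

$$\mathbb P\big(\mathsf C_s(X)\subseteq\mathsf C_{s-1}(X\cup Q_s)\big)\ge1-N\varepsilon_s.\tag{5}$$

Start from $X_0=X$. While $X_{a-1}$ is not $s$-closed, add to it a worker $j_a$ that violates (4), and call the result $X_a$. This deterministic procedure stops after at most $N$ steps, at a superset of $\mathsf C_s(X)$.

By a union bound, with probability at least $1-N\varepsilon_s$ we have $j_a\in\mathsf C_{s-1}(X_{a-1}\cup Q_s)$ for every $a$. On this event, induction on $a$ and idempotence give $X_a\subseteq\mathsf C_{s-1}(X\cup Q_s)$ for every $a$. This proves (5).

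**Step 2: Blocks and discarded sets.** Take integer lengths with $\ell_{s+1}=2\ell_s$. For $1\le s\le S$, an *$s$-block* is a nonempty set $(m\ell_s,(m+1)\ell_s]\cap[K]$ with $m$ an integer. Blocks of different scales are regarded as distinct.

The parent $I^+$ of an $s$-block $I$ is the $(s+1)$-block containing it. The parent of each $S$-block is a root $*$, which represents $[K]$. If $S=0$, there is only the root.

Each block $I$ will have a finite set $\Omega_I$ of *items*, each owned by a worker, and a subset $A_I\subseteq\Omega_I$ of *slow* items. Write $\mathrm{own}(Z)$ for the set of owners of the items in $Z$. The root will have a set $A_*$ of workers. The sets $A_I$ and $A_*$ are determined by the computation times.

A *labeling* $\omega$ assigns a worker $\omega(I)$ to each block. Given a labeling, we define discarded sets from the top down. Put $X_*=\mathsf C_S(A_*)$, and for an $s$-block $I$ put

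$$X_I=\mathsf C_{s-1}\big(X_{I^+}\cup\mathrm{own}(A_I\setminus Y_I)\big),\tag{6}$$

where $Y_I\subseteq A_I$ is chosen as follows.

- If $\omega(I)\in X_{I^+}$, then $Y_I=\emptyset$.
- Otherwise $Y_I$ is a smallest set for which $\omega(I)\notin X_I$, with ties broken in a fixed order.

In the second case $Y_I=A_I$ is feasible, because $X_{I^+}$ is $s$-closed and hence $(s-1)$-closed.

Let $X(k)$ be the discarded set of the $1$-block containing $k$, or $X_*$ if $S=0$. It is closed, and it contains $X_*$ and every $X_I$ with $k\in I$.

**Step 3: A pathwise bound.** We claim that, for every realization with $X_*\ne\mathcal V$, some labeling satisfies

$$\max_{j\notin X_*}T_j(K)\le\sum_{k=1}^K\max_{i\notin X(k)}t_i(k).\tag{7}$$

For $X\ne\mathcal V$, let $H(X,k)=\max_{j\notin X}T_j(k)$. For an interval $I=(a,a']$, let $\mathrm{inc}(X,I)=H(X,a')-H(X,a)$.

Suppose that $X$ is closed, and take $t=\max_{i\notin X}\tilde T_i(k)$. Then (2) gives $\mathcal U(k,t)\subseteq\mathsf B(X)=X$. Thus $H(X,k)\le t$, and so

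$$\mathrm{inc}(X,\{k\})\le\max_{i\notin X}t_i(k).\tag{8}$$

Now choose the labels from the top down. For $I=(a,a']$, let $\omega(I)$ maximize $T_j(a')$ over $j\notin X_{I^+}$. Then $\omega(I)\notin X_I$ and $X_I\supseteq X_{I^+}$. Hence $H(X_I,a')=H(X_{I^+},a')$ and $H(X_I,a)\le H(X_{I^+},a)$, which gives

$$\mathrm{inc}(X_{I^+},I)\le\mathrm{inc}(X_I,I).$$

For fixed $X$, increments add over consecutive intervals. Splitting and applying the last inequality at each scale yields $\mathrm{inc}(X_*,[K])\le\sum_k\mathrm{inc}(X(k),\{k\})$. With (8) and $H(X_*,0)=0$, this proves (7).

This labeling depends on the times. We will therefore bound the sets $Y_I$ for all labelings simultaneously.

**Step 4: Few slow items are kept.** Fix a labeling and an $s$-block $I$, and condition on information that determines $X_{I^+}$. Suppose that items are then slow independently, each with probability at most $u_s<1/e$. Suppose also that each worker owns at most $q_s/(eu_s)$ items of $\Omega_I$. We claim that, conditionally,

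$$\mathbb E\,e^{|Y_I|}\le1/\varepsilon_s.\tag{9}$$

This is trivial if $\omega(I)\in X_{I^+}$. Otherwise consider

$$\mathcal D=\big\{Z\subseteq\Omega_I:\ \omega(I)\notin\mathsf C_{s-1}(X_{I^+}\cup\mathrm{own}(Z))\big\}.$$

This family is closed under taking subsets, and $|Y_I|$ is the least number of deletions that puts $A_I$ in it. The set of owners of an $eu_s$-random subset of $\Omega_I$ is stochastically dominated by $Q_s$. Since $X_{I^+}$ is $s$-closed, such a subset lies in $\mathcal D$ with probability at least $\varepsilon_s$. Lemma 1 now gives (9).

**Step 5: Parameters under Assumption 1.** Rescale time so that $\mu=1$. Put

$$\Lambda=\lceil\log(N/\delta)\rceil,\qquad\gamma=\frac{1+1/\alpha}2,\qquad C_0=\frac{2e}{1-2^{1-\alpha\gamma}},$$

so that $\gamma<1<\alpha\gamma$. Define

$$\ell_s=2^s\Lambda,\quad M_s=2^{\gamma s}\Big(\frac{C_0\Lambda}p\Big)^{1/\alpha},\quad u_s=M_{s-1}^{-\alpha},\quad q_s=e\ell_su_s,\quad\varepsilon_s=\frac{\delta}{2^{s+1}N}.$$

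Summing a geometric series gives $\sum_{s\ge1}q_s=p$. In particular, $u_s<1/e$.

Let $S$ be the largest $s\ge1$ with $\ell_s\le K$, or $0$ if there is none. For an $s$-block $I$, let $\Omega_I=\mathcal V\times I$, where $(i,k)$ is owned by $i$. Set

$$A_I=\{(i,k)\in\Omega_I:M_{s-1}<t_i(k)\le M_s\},\qquad A_*=\{i:\max_{k\le K}t_i(k)>M_S\}.$$

Since $K<\ell_{S+1}$, we have $\mathbb P(i\in A_*)\le q_{S+1}$. Therefore

$$\mathbb P(i\in A_*)+\sum_{s\le S}q_s\le p,\qquad N\sum_{s\le S}\varepsilon_s\le\delta/2.\tag{10}$$

Fix $s\le S$ and the labels at scales $s$ and above. Condition on all the variables $t_i(k)\mathbf 1\{t_i(k)>M_s\}$. This determines $X_{I^+}$ for every $s$-block $I$. The items of these blocks remain independent. Each is slow with conditional probability either $0$ or

$$\mathbb P\big(t_i(k)>M_{s-1}\mid t_i(k)\le M_s\big)\le\mathbb P\big(t_i(k)>M_{s-1}\big)\le u_s.$$

So the variables $|Y_I|$ at scale $s$ are conditionally independent, and each satisfies (9).

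There are at most $2K/\ell_s$ blocks at scale $s$, and at most $4K/\ell_s$ at scales $s$ and above. Markov's inequality and a union bound over their labels give

$$\mathbb P\Big(\exists\,\omega:\sum_{s\text{-blocks }I}|Y_I|>y\Big)\le N^{4K/\ell_s}\,\varepsilon_s^{-2K/\ell_s}\,e^{-y}.$$

Since $N\le1/\varepsilon_s$ and $K\ge\ell_s$, this is at most $\varepsilon_s$ for $y=(7K/\ell_s)\log(1/\varepsilon_s)$. Moreover $\log(1/\varepsilon_s)\le3s\Lambda$. Thus, with probability at least $1-\delta/2$, every labeling and every $s\le S$ satisfy

$$\sum_{s\text{-blocks }I}|Y_I|\le21\,s\,2^{-s}K.$$

Suppose that $i\notin X(k)$ and $t_i(k)>M_0$. Then $i\notin A_*$, so $(i,k)\in A_I$ for some block $I\ni k$. Since $i\notin X_I$, (6) forces $(i,k)\in Y_I$. On the event above, the right side of (7) is therefore at most

$$KM_0+\sum_{s\ge1}21\,s\,2^{-s}KM_s=KM_0\Big(1+21\sum_{s\ge1}s\,2^{-(1-\gamma)s}\Big)\le t^*,$$

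for a suitable $C_\alpha$.

**Step 6: Parameters under Assumption 2.** Completion times increase with $K$. After at most doubling $K$, we may assume that $K=2^S$ with $S\ge1$. Put

$$\ell_s=2^{s-1},\quad M=\frac{5S\mu}p,\quad u_s=\frac p{4S},\quad q_s=eu_s,\quad\varepsilon_s=\frac\delta{2NS}.$$

We use the Calderón–Zygmund stopping rule. Call a block or the root, $I$, *heavy for $i$* if $\sum_{k\in I}t_i(k)>M|I|$. By Markov's inequality, this has probability at most $p/(5S)$.

Let $A_*$ be the set of workers for which the root is heavy. Let $\Omega_I=\mathcal V$, with each worker owning itself. Let $A_I$ be the set of workers for which $I$ is heavy but no proper ancestor of $I$ is. Since $1/5+e/4<1$, (10) holds again.

Fix $I$ and a labeling. Condition on the sets $A_{I'}$ for the at most $S$ proper ancestors $I'$ of $I$, including the root. This determines $X_{I^+}$ and preserves independence between workers. A worker in one of these sets is not in $A_I$. Any other worker is in $A_I$ with conditional probability at most

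$$\frac{p/(5S)}{1-p/5}\le u_s.$$

So (9) holds.

Each $Y_I$ depends on at most $S$ labels, and there are fewer than $2^{S+1}$ blocks. By a union bound, with probability at least $1-\delta/2$, all blocks and labelings satisfy

$$|Y_I|\le y:=\log\big(2^{S+3}SN^{S+1}/\delta^2\big)\le CS\log(N/\delta).$$

Suppose that $i\notin X(k)$ and $t_i(k)>M$. Then $\{k\}$ is heavy for $i$ and the root is not. So $i\in A_I$ for the largest heavy block $I\ni k$, and (6) forces $i\in Y_I$. The parent of $I$ is not heavy, so $\sum_{k'\in I}t_i(k')\le2M|I|$. The right side of (7) is therefore at most

$$KM+\sum_I2M|I|\,|Y_I|\le KM(1+2Sy)\le t^*,$$

for a suitable $C$.

**Step 7: The coupling.** Under either assumption, we have shown that $\mathcal U(K,t^*)\subseteq X_*=\mathsf C_S(A_*)$ with probability at least $1-\delta/2$. This inclusion is automatic when $X_*=\mathcal V$.

Apply (5) for $s=S,\dots,1$, each time conditionally on $X=A_*\cup Q_S\cup\dots\cup Q_{s+1}$. By (10), with probability at least $1-\delta/2$,

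$$\mathsf C_S(A_*)\subseteq\langle A_*\cup Q_1\cup\dots\cup Q_S\rangle.$$

The set $A_*\cup Q_1\cup\dots\cup Q_S$ contains the workers independently, each with probability at most $p$. Enlarging it to a $p$-random set completes the proof. $\square$

### A.2 Proof of Theorem 2

*Upper bounds in (i) and (ii).* The union of two independent $(p_c/2)$-random sets has density at most $p_c$. Hence $\frac12\le(1-\theta(p_c/2))^2$, which gives $\theta(p_c/2)<0.3$. Apply Theorem 1 with $p=p_c/2$ and $\delta=0.2$.

*Lower bound in (i).* Markov's inequality applied to $N-|R_{3/4}|$ gives $p_c\le3/4$. Let the times be i.i.d., equal to $M=\mu K/(4p_c)$ with probability $4p_c/K$ and to $0$ otherwise. Their mean is $\mu$.

The workers with a long task among the first $K-N\ge K/2$ iterations form a $p$-random set $R$, where $p\ge1-e^{-2p_c}$. This exceeds $p_c$, by concavity and $1-e^{-3/2}>3/4$. By (2), $\mathcal U(K,t)\supseteq\mathsf B^N(R)=\langle R\rangle$ for every $t<M$. Since $\theta(p)>1/2$, we get $\chi(K)\ge M/K$.

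*Part (iii).* Consider iterations $a+1,\dots,a+\ell$. The workers with $t_i(a+1)\ge p^{-1/\alpha}$ form a $p$-random set $R$. If $\mathsf B^\ell(R)=\mathcal V$, then (2) gives

$$\min_jT_j(a+\ell)\ge\min_jT_j(a)+p^{-1/\alpha}.$$

There are $n=\lfloor K/\ell\rfloor\ge K/(2\ell)$ disjoint intervals of this kind, and each fails with probability at most $1/4$. By Markov's inequality, at least $n/2$ succeed with probability greater than $1/2$. The bound follows.

*Part (iv).* Take $n$ disjoint cliques, each with $n^2$ *ordinary* workers and one *relay*. Add $4n^3$ *observers*, each adjacent to all $n$ relays. Thus $N=5n^3+n$. Ordinary workers have no backups, relays have $n^2-1$, and observers have $n-1$.

Let $p=\log n/(2n^2)$. A clique avoids $R_p$ with probability $(1+o(1))n^{-1/2}$. So with high probability some clique avoids $R_p$, and fewer than $n^2$ observers lie in $R_p$. The other $n-1$ cliques and the crashed observers then form a closed set. It contains $R_p$ and has fewer than $N/2$ elements. Hence $p_c\ge\log n/(2n^2)$ for large $n$.

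In each iteration, the least completion time among the ordinary workers of a clique grows by at least the maximum of their $n^2$ task times. This maximum is at least $n^{2/\alpha}$ with probability at least $1-1/e$. By the law of large numbers, with probability tending to one as $K\to\infty$, all ordinary workers lie in $\mathcal U(K-2,Kn^{2/\alpha}/2)$. Two applications of $\mathsf B$ add all relays and then all observers. Therefore

$$\liminf_K\chi(K)\ge n^{2/\alpha}/2\ge c\,(\log N/p_c)^{1/\alpha}.\qquad\square$$

### A.3 Proof of Theorem 3

For $t\ge0$, let $Z(t)$ be the set of workers $i$ with $T_i(k-1)\le t<\tilde T_i(k)$ for some $k\le K$. These are the workers computing at time $t$.

We have $\mathcal U(0,t)=\emptyset$. For $k\le K$, we also have $\{i:\tilde T_i(k)>t\}\subseteq\mathcal U(k-1,t)\cup Z(t)$. Induction using (2) gives $\mathcal U(K,t)\subseteq\langle Z(t)\rangle$. Hence

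$$\sum_jT_j(K)=\int_0^\infty|\mathcal U(K,t)|\,dt\le\kappa\int_0^\infty|Z(t)|\,dt=\kappa\sum_j\sum_{k\le K}t_j(k).$$

For sharpness, let $X$ attain $\kappa$. Set $t_i(1)=1$ for $i\in X$, and set all other times to zero. By (2), $T_j(K)\ge1$ for all $j\in\langle X\rangle$ when $K\ge N$. $\square$

### A.4 Proof of Theorem 4

Condition on the computation times. Let $\mathbf W_k$ and $\mathbf G_k$ have rows $\mathbf w_j(k)^\top$ and $\mathbf g_j(k)^\top$. Then (1) reads $\mathbf W_k=\mathbf P_k(\mathbf W_{k-1}-\eta\mathbf G_k)$, where $\mathbf P_k$ is deterministic and row-stochastic. By Lemma 2 and (3), $\|(\mathbf I-\mathbf J)\mathbf P_k\|\le1/2$.

*Weights.* Define probability vectors by $\boldsymbol\pi_K=\mathbf 1/N$ and $\boldsymbol\pi_{k-1}=\mathbf P_k^\top\boldsymbol\pi_k$. Put $\mathbf z_k=\boldsymbol\pi_k-\mathbf 1/N$.

The column sums of $\mathbf P_k$ lie in $[0,1+\nu]$ and have mean $1$. So $\|\mathbf P_k^\top\mathbf 1/N-\mathbf 1/N\|^2\le\nu/N$. Since $\mathbf z_k\perp\mathbf 1$, we get $\|\mathbf z_{k-1}\|\le\|\mathbf z_k\|/2+\sqrt{\nu/N}$. Therefore

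$$\|\mathbf z_k\|^2\le4\nu/N,\qquad\|\boldsymbol\pi_k\|^2\le\Gamma/N.\tag{11}$$

Let $\mathbf y_k=\mathbf W_k^\top\boldsymbol\pi_k$ and $D_k=\frac1N\|(\mathbf I-\mathbf J)\mathbf W_k\|_F^2$. By (11),

$$\frac1N\sum_j\|\mathbf w_j(k)-\mathbf y_k\|^2=D_k+\|\mathbf W_k^\top\mathbf z_k\|^2\le\Gamma D_k.\tag{12}$$

*Descent.* We have $\mathbf y_{k+1}=\mathbf y_k-\eta\mathbf G_{k+1}^\top\boldsymbol\pi_k$. Given the past, $\mathbf G_{k+1}^\top\boldsymbol\pi_k$ has mean $\mathbf v_k=\sum_j\pi_{k,j}\nabla F_j(\mathbf w_j(k))$ and variance at most $\Gamma\sigma^2/N$. Write

$$\mathbf v_k-\nabla F(\mathbf y_k)=\sum_j\pi_{k,j}\big(\nabla F_j(\mathbf w_j(k))-\nabla F_j(\mathbf y_k)\big)+\sum_jz_{k,j}\big(\nabla F_j(\mathbf y_k)-\nabla F(\mathbf y_k)\big).$$

By Cauchy–Schwarz, (11) and (12), its squared norm is at most $2\Gamma^2L^2D_k+8\nu\zeta^2$. Smoothness and $\eta L\le1$ give

$$\mathbb EF(\mathbf y_{k+1})\le\mathbb EF(\mathbf y_k)-\frac\eta2\mathbb E\|\nabla F(\mathbf y_k)\|^2+\frac\eta2\mathbb E\|\mathbf v_k-\nabla F(\mathbf y_k)\|^2+\frac{\Gamma L\eta^2\sigma^2}{2N}.$$

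Let $\bar g$ and $\bar D$ be the averages of $\mathbb E\|\nabla F(\mathbf y_k)\|^2$ and $\mathbb ED_k$ over $0\le k<K$. Summing over $k$ yields

$$\bar g\le\frac{2\Delta}{\eta K}+\frac{\Gamma L\eta\sigma^2}N+2\Gamma^2L^2\bar D+8\nu\zeta^2.\tag{13}$$

*Disagreement.* Since $\mathbf P_k\mathbf 1=\mathbf 1$, we have $(\mathbf I-\mathbf J)\mathbf P_k=(\mathbf I-\mathbf J)\mathbf P_k(\mathbf I-\mathbf J)$. Thus $D_{k+1}\le\frac12D_k+\frac{\eta^2}{2N}\|\mathbf G_{k+1}\|_F^2$. By (12),

$$\tfrac1N\mathbb E\|\mathbf G_{k+1}\|_F^2\le\sigma^2+2\zeta^2+2\,\mathbb E\|\nabla F(\mathbf y_k)\|^2+2\Gamma L^2\,\mathbb ED_k.$$

Sum over $k$, using $D_0=0$ and $2\Gamma L^2\eta^2\le1/8$, to obtain

$$\bar D\le\tfrac87\eta^2(\sigma^2+2\zeta^2+2\bar g).$$

Substitute this into (13). The coefficient of $\bar g$ on the right is at most $2/7$, so that term can be moved to the left. This bounds both $\bar g$ and $\Gamma L^2\bar D$ by the expression in the theorem. Finally, (12) gives $\mathcal E_K\le2\bar g+2\Gamma L^2\bar D$. $\square$

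### A.5 Proof of Corollaries

**Proof of Corollary 1.** In each case we apply Theorem 2(ii) and (iii).

*No backups.* Every nonempty set covers $\mathcal V$ in a number of steps at most the diameter. So $p_c=1-2^{-1/N}$, and (iii) applies with $p=2/N$.

*Hypercube.* Let the dimension be $n$ and let $b=1$. If a closed set contains a vertex and all its neighbors, it is $\mathcal V$, by induction on the distance from that vertex. So in a closed set $X\ne\mathcal V$, every vertex has a neighbor outside $X$. Every vertex outside has at most one neighbor in $X$. Hence $|X|\le N/2$, and $\theta(p)=\mathbb P(\langle R_p\rangle=\mathcal V)$.

By [15], this probability tends to $0$ for $p\le cn^{-2}2^{-2\sqrt n}$ and to $1$ for $p\ge Cn^{-2}2^{-2\sqrt n}$. By [16], a set whose cascade is the whole hypercube covers it in at most $\lfloor n^2/3\rfloor$ steps.

*Erdős–Rényi graph.* Theorems 3.1 and 3.10 of [17], with threshold $r=b+1$, give a density $p_0=\Theta(d^{-(b+1)/b})$ with two properties that hold with high probability. The cascade of $R_{p_0/2}$ has size $o(N)$. The cascade of $R_{2p_0}$ covers $\mathcal V$ in $O(\log\log N)$ steps. These probabilities are over both the graph and the seeds. By Markov's inequality, both properties also hold with high probability conditionally on the graph, outside a set of graphs of probability $o(1)$. $\square$

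**Proof of Corollary 2.** Suppose first that (3) holds. In Theorem 4, take $\eta=cN\epsilon/\Gamma$ and $K=\lceil1/(c\eta\epsilon)\rceil$ for a small constant $c$. Since $N^2\epsilon\le1$, we get $\mathcal E_K\le\epsilon+C\nu\zeta^2$. Theorem 3 then gives

$$\bar T\le\kappa\mu K=O\Big(\frac{\kappa\Gamma\mu}{N\epsilon^2}\Big).$$

It remains to check (3) and to bound $\kappa\Gamma$.

(i) With high probability $\lambda\le2\sqrt d$ [23]. Then (3) holds, because $1+3\sqrt d\le d/2$ for $d\ge40$. There is also a constant $\rho_d>0$ such that, with high probability, every set $Z$ with $|Z|\le\rho_dN$ has at least $(d-3)|Z|$ outgoing edges [24, Section 4.6]. Such a set spans at most $3|Z|/2$ edges. Lemma 3 gives $\kappa\le5/\rho_d$, and $\Gamma\le2$.

(ii) Condition (3) holds by hypothesis, and $\Gamma\le4/(1-\beta)$. By the definition of $\lambda$, a set $Z$ spans at most $\frac12(d|Z|/N+\lambda)|Z|$ edges. For $|Z|\le\beta N$, this is at most $\frac34(b+1)|Z|$. Lemma 3 gives $\kappa\le5/\beta$. $\square$

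### A.6 Auxiliary Lemmas

**Lemma 1.** *Let $\mathcal D$ be a nonempty family of subsets of a finite set $\Omega$, closed under taking subsets. Let $A$ contain the elements of $\Omega$ independently, each with probability at most $u<1/e$, and let $A'$ be $eu$-random. Then $f(A)=\min\{|Y|:A\setminus Y\in\mathcal D\}$ satisfies*

$$\mathbb E\,e^{f(A)}\le1/\mathbb P(A'\in\mathcal D).$$

*Proof.* We use induction on $|\Omega|$, the empty case being trivial. Fix $v\in\Omega$, and define two families on $\Omega\setminus\{v\}$:

$$\mathcal D_0=\{Z:Z\in\mathcal D\}\ \supseteq\ \mathcal D_1=\{Z:Z\cup\{v\}\in\mathcal D\}.$$

Let $a_i=\mathbb P(A'\setminus\{v\}\in\mathcal D_i)$. Let $f_i$ be the least number of deletions that puts $A\setminus\{v\}$ in $\mathcal D_i$. By induction $\mathbb Ee^{f_i}\le1/a_i$, where both sides are infinite if $\mathcal D_i$ is empty. We have $a_0>0$, and we put $x=a_1/a_0\in[0,1]$.

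If $v\notin A$, then $f(A)=f_0$. Otherwise $f(A)=\min(f_1,1+f_0)$. Checking $x\ge1/e$ and $x<1/e$ separately shows that $\min(1/x,e)-1\le e(1-x)$. With $u_v=\mathbb P(v\in A)$, we obtain

$$\mathbb Ee^{f(A)}\le\frac{1-u_v+u_v\min(1/x,e)}{a_0}\le\frac{1+eu(1-x)}{a_0}\le\frac1{a_0\big(1-eu(1-x)\big)}.$$

The last denominator equals $\mathbb P(A'\in\mathcal D)$. $\square$

**Lemma 2.** *On a $d$-regular graph with $d\ge1$ and $b_j=b$, the averaging matrix $\mathbf P$ of (1) satisfies, for every arrival order,*

$$\|(\mathbf I-\mathbf J)\mathbf P\|\le\frac{\min\{1+\lambda+\sqrt{bd},\ 6d^{2/3}\lambda^{1/3}\}}{d+1-b}.$$

*Proof.* Put $h=d-b$. Then $\mathbf P=(\mathbf I+\mathbf H)/(h+1)$, where row $j$ of $\mathbf H$ is the indicator of the $h$ earliest neighbors of $j$. We have $\|(\mathbf I-\mathbf J)\mathbf A\|=\lambda$ and $1\le\lambda\le d$. We use Schur's bound: a matrix with absolute row sums at most $r$ and absolute column sums at most $r'$ has norm at most $\sqrt{rr'}$.

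Schur's bound gives $\|\mathbf A-\mathbf H\|\le\sqrt{bd}$, which proves the first estimate.

For the second, let $Z$ be the set of the $\lfloor hN/d\rfloor$ earliest workers in the network. Let $\boldsymbol\Pi$ be the coordinate projection onto $Z$, and put $\mathbf E=\mathbf H-\mathbf A\boldsymbol\Pi$. The vector $\mathbf x=(\mathbf A-d\mathbf J)\mathbf 1_Z$ satisfies

$$\|\mathbf x\|^2\le\lambda^2N,\qquad\big||\mathcal N_j\cap Z|-h\big|\le1+|x_j|.$$

Both $\mathcal N_j\cap Z$ and the $h$ earliest neighbors of $j$ are initial segments of $\mathcal N_j$ in the arrival order. So row $j$ of $\mathbf E$ has at most $1+|x_j|$ nonzero entries. Also, $|\mathbf E|\le\mathbf A$ entrywise.

Let $\tau=d^{1/3}\lambda^{2/3}\ge1$. By Schur's bound, the rows of $\mathbf E$ with $|x_j|\le\tau$ form a matrix of norm at most $\sqrt{2\tau d}$. There are $m\le\lambda^2N/\tau^2$ other rows. Their norm is at most that of the same rows of $\mathbf A$, which is at most $d\sqrt{m/N}+\lambda\le d\lambda/\tau+\lambda$. Altogether,

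$$(h+1)\|(\mathbf I-\mathbf J)\mathbf P\|\le1+\lambda+\|\mathbf E\|\le1+2\lambda+(1+\sqrt2)\,d^{2/3}\lambda^{1/3}\le6d^{2/3}\lambda^{1/3}.\qquad\square$$

**Lemma 3.** *Let $b_j=b$ and $0<\rho\le1$. If every set $Z$ with $|Z|\le\rho N$ spans at most $\frac34(b+1)|Z|$ edges, then $\kappa\le5/\rho$.*

*Proof.* It suffices to consider a nonempty $X$ with $|\langle X\rangle|>4|X|$. Run its cascade one worker at a time, and stop at a set $Z$ of size $4|X|+1$. Each added worker has at least $b+1$ neighbors among the earlier ones. So $Z$ spans at least $(b+1)(3|X|+1)>\frac34(b+1)|Z|$ edges. Hence $5|X|\ge|Z|>\rho N$, and $|\langle X\rangle|/|X|\le N/|X|<5/\rho$. $\square$
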